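# Switching merit functions accelerates steepest descent with exact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a strictly convex quadratic with condition number $\kappa$, steepest descent with an exact line search needs order $\kappa\log(1/\varepsilon)$ iterations in the worst case. This holds whether the line search minimizes the objective, the gradient norm, a fixed penalty function combining them, or the first two in turn. We show that *switching rules* remove this barrier, in every dimension and from every starting point. One fixed pattern of switches between the objective and the gradient norm, independent of the problem, needs $O(\kappa\, e^{-\frac23\sqrt{\log\kappa}}\log(1/\varepsilon))$ iterations. The same gain holds for the asymptotic rate at a nondegenerate minimizer of a twice continuously differentiable function. For quadratics with known spectral bounds, an *adaptive penalty strategy* with a bounded parameter needs $\sqrt\kappa\,(\log\kappa)^{O(1)}\log(1/\varepsilon)$ iterations, which is optimal up to the power of $\log\kappa$. Every step is an exact line search along the negative gradient, and the objective never increases.

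**Keywords:** switching merit functions, exact line search, steepest descent, adaptive penalty parameter, worst-case complexity, acceleration

## 1 Introduction

Our subject is the choice of stepsizes in the iteration

$$x^{(k+1)}=x^{(k)}-\alpha^{(k)}\nabla f(x^{(k)}) \tag{SD}$$

for minimizing a function $f$ of $n$ variables. Each stepsize is required to minimize a merit function along the search direction.

Tzallas-Regas and Rustem [13] proposed a primal-dual interior point method that switches between penalty functions and the residual of the optimality conditions, and adapts the penalty parameter. Their aim is to retain the good properties of each merit function. We ask whether switching can do more, and attain a worst-case complexity that none of the merit functions has on its own. A Newton step solves a quadratic problem at once, so we pose the question for (SD), where the worst case of each single merit function is known exactly.

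The answer is yes. For a strictly convex quadratic, Table 1 gives the worst-case number of iterations per halving of the error in $f$.

| Merit function | Iterations | Result |
|---|---|---|
| $f$, or $\Vert\nabla f\Vert^2$, or $f+\frac\sigma2\Vert\nabla f\Vert^2$ with $\sigma$ fixed | $\Theta(\kappa)$ | known; Proposition 1 |
| $f$ and $\Vert\nabla f\Vert^2$ in turn | $\Theta(\kappa)$ | Proposition 1 |
| $f$ and $\Vert\nabla f\Vert^2$ in the fixed pattern of Algorithm 2 | $O(\kappa\,e^{-\frac23\sqrt{\log\kappa}})$ | Theorem 1 |
| $f+\frac\sigma2\Vert\nabla f\Vert^2$ with $\sigma$ adaptive, spectral bounds known | $\sqrt\kappa\,(\log\kappa)^{O(1)}$ | Theorem 2 |

Table 1: Exact line searches on quadratics

To our knowledge, these are the first worst-case bounds of order $o(\kappa)$ for (SD) with exact line searches on such merit functions. The gain in Theorem 1 exceeds every power of $\log\kappa$, but it is smaller than every positive power of $\kappa$. The constants in both theorems are large, and we make no claim of practical efficiency.

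**Remark 1.1 (Notation)** *Iteration superscripts are usually omitted, and a bar marks a quantity at the next iterate. Norms are Euclidean, and $\log$ is the natural logarithm. We put*

$$\ell=\lceil\log\kappa\rceil,\qquad \Gamma=\exp\bigl(\tfrac23\sqrt{\log\kappa}\bigr).$$

*Constants in $O(\cdot)$ are absolute, and $\kappa_0$ is a sufficiently large absolute constant. The* length *of a step is its stepsize $\alpha$, and its* root *is $\mu=1/\alpha$. The length of a sequence of steps is the sum of their stepsizes.*

Section 2 sets up the framework and Section 3 outlines the method. Section 4 describes the merit functions, the switches and the penalty strategy, and Section 5 the line searches. The complexity bounds are proved in Section 6. Section 7 treats nonquadratic functions.

## 2 Gradient framework

Each result uses one of two assumptions.

**(A1)** The function $f$ is quadratic, and its Hessian $H$ has eigenvalues in $[\lambda_-,\lambda_+]$ with $\lambda_->0$. We put $\kappa=\lambda_+/\lambda_-$ and scale $f$ so that $\lambda_+=1$.

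**(A2)** The function $f$ is twice continuously differentiable on an open set $\Omega$, and $\{x\in\Omega: f(x)\le f(x^{(0)})\}$ is compact.

Assume (A1) and let $g=\nabla f(x)\ne0$. Let $\nu$ be the measure that gives each eigenvalue the squared norm of the component of $g$ in its eigenspace. A step of length $\alpha$ acts by

$$d\bar\nu(\lambda)=(1-\alpha\lambda)^2\,d\nu(\lambda). \tag{1}$$

Define

$$m_j=\langle g,H^jg\rangle=\int\lambda^j d\nu,\qquad u=\frac{m_1}{m_0},\qquad v=\frac{m_2}{m_1},\qquad \delta=\frac{m_1^2}{m_2}.$$

Then $1/\kappa\le u\le v\le1$ and $m_1\le\delta\le m_0$. The error is $E=f(x)-\min f=m_{-1}/2$.

**Lemma 1 (One step)** *Let (A1) hold, and take a step with root $\mu\in[u,v]$. Put $\theta=v/\mu$.*

1. *$1\le\alpha\le\kappa$ and $\bar E\le(1-\alpha/\kappa)E$.*
2. *$\bar m_0=m_0-\theta(2-\theta)\delta$ and $\bar m_1\ge(\theta-1)^2m_1$.*
3. *If $\mu\le v/2$, then $\bar v\ge v$.*
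4. *If $\mu=u$ and $\bar g\neq0$, then $\bar u\ge v-u=\frac1{um_0}\int(\lambda-u)^2d\nu$.*

**Proof:** By (1), $\bar m_j=m_j-2\alpha m_{j+1}+\alpha^2m_{j+2}$. Part 1 follows from $\alpha m_1\le m_0$ and $m_0\ge m_{-1}/\kappa$. The case $j=0$ is the identity in part 2. The inequality in part 2 is Jensen's inequality for the probability measure $\lambda\,d\nu/m_1$, whose mean is $v$.

Since $\int(\lambda-v)\lambda\,d\nu=0$,

$$\mu^2\bar m_1(\bar v-v)=\int(\lambda-v)(\lambda-\mu)^2\lambda\,d\nu=\int(\lambda-v)^2(\lambda+v-2\mu)\lambda\,d\nu .$$

This gives part 3. If $\mu=u$, then $\bar m_0=(\theta-1)m_0$, so part 2 gives $\bar u\ge(\theta-1)u=v-u$. Expanding the square gives the last identity. □

Call a finite run of such steps *stalled* if its final error exceeds half its initial error. Scaling $\nu$ does not change the stepsizes, so we normalize $m_{-1}=1$ at the start of the run. Throughout a stalled run we then have

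$$\frac1{2\kappa}\le m_0\le1,\qquad m_1\ge\frac1{2\kappa^2},\qquad \text{total length}<\kappa. \tag{2}$$

Both complexity proofs bound the number of steps in a stalled run.

## 3 Algorithm formulation

Algorithm 1 gives the outline. Its two versions differ only in how the merit function is chosen.

**Algorithm 1** Merit function switching gradient method

> Choose $x^{(0)}$. For $k=0,1,2,\dots$:
> 1. If $\nabla f(x^{(k)})=0$, stop.
> 2. Choose a merit function, using either Algorithm 2 throughout or Algorithm 3 throughout.
> 3. Find $\alpha^{(k)}$ by an exact line search on that function (Section 5).
> 4. Compute $x^{(k+1)}$ from (SD).

If the method stops, we regard the sequence as constant from then on. Under (A1), an iteration needs only one matrix-vector product, $Hg$.

## 4 Merit functions and penalty parameter

The formulas for the roots in this section assume (A1).

### 4.1 The objective function

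The first merit function is $\Phi_1=f$. Its exact line search gives the Cauchy step, with root $u$. Akaike [1] and Forsythe [5] analyzed the zigzag that results from repeating this step.

### 4.2 The $l_2$ merit function

Penalizing the optimality conditions gives

$$\Phi_2(x;\sigma)=f(x)+\frac\sigma2\|\nabla f(x)\|^2,\qquad\sigma\ge0.$$

Its exact line search has root $(m_1+\sigma m_2)/(m_0+\sigma m_1)$. The root $u$ corresponds to $\sigma=0$, and a root $\mu\in(u,v)$ corresponds to

$$\sigma=\frac{\mu-u}{u(v-\mu)}. \tag{3}$$

### 4.3 The residual

The third merit function is $\Phi_3=\frac12\|\nabla f\|^2$. Its exact line search gives the minimal gradient step, with root $v$. Pronzato, Wynn and Zhigljavsky [10] extended Akaike's analysis to a family of line searches that includes this one.

### 4.4 Merit function switches

The closest earlier work is that of Dai and Yuan [4], who alternate $\Phi_1$ and $\Phi_3$. They prove superlinear convergence for quadratics in two variables and linear convergence in general. Other rules built from these two steps appear in [8, 15]. The following examples show that neither a fixed merit function nor plain alternation improves on order $\kappa$. The first is classical.

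**Proposition 1** *Suppose that (SD) uses exact line searches on one fixed function among $\Phi_1$, $\Phi_2(\cdot\,;\sigma)$ and $\Phi_3$, or on $\Phi_1$ and $\Phi_3$ in turn. For every $\kappa\ge\kappa_0$ there are a problem satisfying (A1), with $n\le3$, and a starting point for which $E^{(2k)}=(1-O(1/\kappa))^kE^{(0)}>0$.*

**Proof:** Put $c=(1+1/\kappa)/2$ and $h=(1-1/\kappa)/2$.

For a fixed merit function, take the eigenvalues $1/\kappa$ and $1$. Give them equal mass under $\nu$, $(1+\sigma\lambda)\nu$ or $\lambda\nu$, respectively. The root is $c$, and both masses are multiplied by $(h/c)^2$. The same step therefore recurs forever.

For alternation, take the eigenvalues $1/\kappa,c,1$ and put $\mu_\pm=c\pm h/\sqrt2$. The first two roots are $\mu_-$ and $\mu_+$ provided that

$$\int(\lambda-\mu_-)\,d\nu=0,\qquad\int\lambda(\lambda-\mu_-)^2(\lambda-\mu_+)\,d\nu=0.$$

Fix the mass at $1$. At $1/\kappa=0$ these equations form a nonsingular triangular system for the other two masses, and its solution is positive. A positive solution therefore exists for large $\kappa$. The two steps multiply each component of $g$ by $\pm(2c^2/h^2-1)^{-1}$, so the pair of steps recurs forever. □

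Algorithm 2 uses runs of $\Phi_3$ searches of unbounded duration.

**Algorithm 2** Merit function switch

> The iterations are grouped into blocks $r=1,2,3,\dots$. Let $2^i$ be the largest power of two dividing $r$. In block $r$:
> 1. Use $\Phi_3$ for $n_i=\lceil 2^i/(i+1)^2\rceil$ iterations.
> 2. Use $\Phi_1$ for one iteration.

The rule uses no information about the problem, and its iterates do not depend on the scaling of $f$.

**Remark 4.1** *The idea that short steps prepare a long Cauchy step is used by Gonzaga and Schneider [7]. The indexing by powers of two resembles the silver schedule of Altschuler and Parrilo [2]. That schedule prescribes the stepsizes, whereas Algorithm 2 prescribes only the function to be minimized.*

### 4.5 Adaptive penalty parameter

If stepsizes may be chosen freely, the zeros of a Chebyshev polynomial give the rate $\sqrt\kappa$. This is due to Young [14]; see also Gonzaga [6] and Pronzato and Zhigljavsky [11]. An exact line search on $\Phi_2$ can use such a zero only when it lies in $[u,v]$. Algorithm 3 inserts auxiliary steps that move this interval over each zero in turn.

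For $t>8/\kappa$, put $w=t/8$ and $N=\lceil\sqrt{\kappa w}\rceil$. Let $T$ be the Chebyshev polynomial of degree $N$ for $[1/\kappa,w]$, normalized by $T(0)=1$. On that interval, $|T|\le2e^{-2N/\sqrt{\kappa w}}\le1/2$. Its zeros are

$$\frac1\kappa+\Bigl(w-\frac1\kappa\Bigr)\sin^2\frac{(2i-1)\pi}{4N},\qquad i=1,\dots,N.$$

The largest zero is at least $w/2$, the smallest is at most $2/\kappa$, and consecutive zeros have ratio at most $9$. Let $\mathcal L(t)$ list the zeros in decreasing order, each repeated $\ell^{10}$ times.

**Algorithm 3** Adaptive penalty update, under (A1) with $\kappa\ge\kappa_0$

> The iterations are grouped into *passes*. A pass starts with $t=0$. It ends after $\lceil\ell^{23}\sqrt\kappa\rceil$ steps, or as soon as its length reaches $\kappa$. At each iteration:
>
> 1. Suppose that the last $\ell^{10}$ steps of the pass all used rule (b), and let $v^\circ$ be the value of $v$ at the first of them. If $u\le v/2$ and $v\le1.1v^\circ$, open a new *stage*: set $t:=v^\circ$ and replace the list by $\mathcal L(t)$.
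> 2. With $\xi$ denoting the first entry of the list, apply the first rule that fits.
>    - (a) If $u>v/2$, set $\mu:=\max\{u,2v/3\}$.
>    - (b) If $v>\ell^5t$, set $\mu:=v/2$.
>    - (c) If $u>\xi$, set $\mu:=2v/3$.
>    - (d) If the current cycle has length less than $\ell^4/t$, set $\mu:=v/2$.
>    - (e) Otherwise set $\mu:=\min\{\xi,v/2\}$ and delete the first entry of the list.
> 3. Use $\Phi_2$, with $\sigma=0$ if $\mu=u$ and with $\sigma$ given by (3) otherwise.
>
> A new *cycle* begins when a stage opens and after each step of type (e).

The algorithm is well defined. While $t=0$, only (a) and (b) occur. By Lemma 1(3), the $\ell^{10}$ steps that open a stage have $v\in[t,1.1t]$. Their total length is therefore at least $\ell^{10}/t$. It is also less than $\kappa$, so $t>8/\kappa$. The list cannot run out, because two uses of its smallest zero would end the pass.

Every rule gives $\mu=u$ or $u\le\mu\le2v/3$. Hence (3) yields

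$$0\le\sigma\le2/u\le2\kappa. \tag{4}$$

**Remark 4.2** *Rules (b) and (d) double the minimal gradient step. Raydan and Svaiter [12] observed that doubled Cauchy steps align the gradient with a dominant eigenvector. Chehab et al. [3] exploit the near-eigenvectors produced by relaxed steps.*

## 5 Line search procedure

Under (A1), each merit function is a strictly convex quadratic along the search line, and we take its minimizer.

Under (A2) we use only Algorithm 2. The $\Phi_1$ search takes the smallest positive stationary point $\hat\alpha$ of $\alpha\mapsto f(x-\alpha\nabla f(x))$, which exists by compactness. The $\Phi_3$ search takes any minimizer of $\|\nabla f(x-\alpha\nabla f(x))\|$ over $[0,\hat\alpha]$.

This restriction keeps one merit function monotone across the switches, as in [13, Section 5.1]. On quadratics it has no effect, since $1/v\le1/u$.

## 6 Global convergence

Assumption (A1) holds throughout this section. Section 6.1 studies one block of Algorithm 2, and Section 6.2 combines the blocks to prove Theorem 1. Section 6.3 proves Theorem 2.

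### 6.1 Properties of the residual merit function

The following monotonicity property is known [5, 10]. We include a short proof.

**Lemma 2** *A $\Phi_3$ step with $\bar g\ne0$ increases none of $m_0$, $\delta/m_0$ and $\delta$.*

**Proof:** We have $\bar m_0=m_0-\delta$ and $\langle\bar g,Hg\rangle=0$. Thus $g$ is orthogonal to $H\bar g$, and $\langle\bar g,g\rangle=\bar m_0$. Bessel's inequality for $\bar g$ and these two orthogonal vectors gives $\bar m_0^2/m_0+\bar\delta\le\bar m_0$. Dividing by $\bar m_0$ gives $\bar\delta/\bar m_0\le\delta/m_0$, and hence $\bar\delta\le\delta$. □

The next lemma shows that a block has large length if a wide interval of the spectrum carries almost no mass.

**Lemma 3 (Length of a block)** *Let $\kappa\ge\kappa_0$, and let $t,Q\ge1$ satisfy $Q^2t\le\kappa$. In a stalled run, consider a block with at least $20t\ell$ steps on $\Phi_3$. Suppose that*

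$$\nu\bigl([1/(Q^2t),\,1/t]\bigr)\le\kappa^{-3}$$

*at every iterate from which a step of the block is taken. Then the block has length at least $Qt$.*

**Proof:** Number these iterates $0,\dots,p$, so that the $\Phi_1$ step starts at iterate $p$. Let $\tau$ be the total length of the $\Phi_3$ steps. At each of these iterates, (2) gives

$$\nu((1/t,1])\le tm_1\le t\delta,\qquad Z:=\int_{\lambda\le1/t}\lambda\,d\nu\le\frac{m_0}{Q^2t}+\kappa^{-3}\le\frac{2m_0}{Q^2t}.$$

Put $q=\lceil4t\rceil$ and let $k+q\le p$. Between iterates $k$ and $k+q$, the spectrum above $1/t$ can lose at most the mass it has at iterate $k$. By (1), the rest loses at most $2\alpha Z$ in each step. Lemma 2 therefore gives

$$q\,\delta^{(k+q)}\le m_0^{(k)}-m_0^{(k+q)}\le t\delta^{(k)}+\frac{4\tau m_0^{(k)}}{Q^2t},$$

and so

$$\delta^{(k+q)}\le\frac{\delta^{(k)}}4+\frac{\tau m_0^{(k)}}{(Qt)^2}. \tag{5}$$

Suppose that $\delta^{(p)}/m_0^{(p)}\ge4\tau/(Qt)^2$. By Lemma 2 the same holds at all earlier iterates, so (5) shows that $\delta$ halves every $q$ steps. Since $p\ge4\ell q$, we obtain $\delta^{(p)}\le2^{-4\ell}<1/(2\kappa^2)$. This contradicts $\delta\ge m_1$ and (2).

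The $\Phi_1$ step thus has length $m_0^{(p)}/m_1^{(p)}\ge m_0^{(p)}/\delta^{(p)}>(Qt)^2/(4\tau)$. The block has length at least $\tau+(Qt)^2/(4\tau)\ge Qt$. □

### 6.2 Properties of the switches

By Lemma 3, a run can remain stalled only if mass survives in every wide interval of the spectrum. Short steps remove that mass, and only longer steps can restore it. We show that the longer steps must have at least three times the total length of the shorter ones. The resulting factors multiply from one interval to the next.

**Lemma 4 (Halving the error)** *There is a power of two $R=O(\kappa/\Gamma)$, depending only on $\kappa$, such that blocks $1,\dots,R-1$ at least halve the error from every starting point.*

**Proof:** If $\kappa<\kappa_0$, take the least power of two $R\ge\kappa+1$ and apply Lemma 1(1). Otherwise let $R$ be the least power of two with $\Gamma R\ge\kappa$, and suppose that the run is stalled. Define

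$$Q=\Gamma\ell^6,\qquad J=\lceil\log_4(2\Gamma)\rceil,\qquad t_j=Q^{3j+1},\qquad b_j=R/2+j\lfloor R/\ell\rfloor\quad(0\le j\le J).$$

We have $J=O(\sqrt\ell)$ and $\log t_J=\frac{4}{3\log4}\log\kappa+O(\sqrt\ell\log\ell)$. Since $4/(3\log4)<0.962$, it follows that

$$t_J\le\kappa^{0.97},\qquad R\ge\kappa^{0.99},\qquad b_J<R. \tag{6}$$

Let $S_j$ be the total length of the steps with $\alpha\le t_j$ in the first $b_j$ blocks. The first $R/2$ blocks contain at least $R$ steps. Each has $\alpha\ge1$, and fewer than $\kappa/Q\le R/\ell^6$ have $\alpha>t_0$. Hence $S_j\ge S_0\ge R/2$. We claim that

$$S_{j+1}\ge4S_j\qquad(0\le j<J). \tag{7}$$

*Some mass survives.* Fix $j<J$ and choose $i$ with $t_j\ell^4\le2^i<2t_j\ell^4$. Then $i+1\le2\ell$, so $n_i\ge t_j\ell^2/4\ge20t_j\ell$. Blocks with this value of $i$ occur once in every $2^{i+1}$ indices. By (6), at least $R/(5t_j\ell^5)$ of them have indices in $(b_j,b_{j+1}]$.

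If Lemma 3 with $t=t_j$ applied to all of them, their total length would be at least $QR/(5\ell^5)>\kappa$, contrary to (2). At some iterate $k$ in one of them, the interval $[1/(Q^2t_j),1/t_j]$ therefore has mass greater than $\kappa^{-3}$. Its initial mass is at most $1$. By (1), it contains an eigenvalue $\lambda$ with

$$\sum_{p<k}\log|1-\alpha^{(p)}\lambda|>-\tfrac32\ell. \tag{8}$$

*Survival requires longer steps.* Among the steps before iterate $k$, let $S$ be the total length of those with $\alpha\le t_j$. Let $M$ be the total length of those with $t_j<\alpha\le t_{j+1}$. Then $S\ge S_j$ and $S+M\le S_{j+1}$. We bound the terms in (8) in three groups.

- If $\alpha\le t_j$, then $\alpha\lambda\le1$, and the term is at most $-\alpha\lambda$.
- If $t_j<\alpha\le t_{j+1}$, the term is at most $0.3\alpha\lambda$. Indeed, the maximum of $\log(y-1)-0.3y$ over $y>1$ is $\log(10/3)-1.3<0$.
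- There are at most $\Gamma R/t_{j+1}$ other steps, and each contributes at most $\ell$.

Divide (8) by $\lambda\ge1/(Q^2t_j)$ and use (6) to obtain

$$S-0.3M\le Q^2t_j\Bigl(\frac32\ell+\frac{\ell\,\Gamma R}{Q^3t_j}\Bigr)=\frac32\ell Q^2t_j+\frac R{\ell^5}\le\frac R{20}\le\frac S{10}.$$

Thus $M\ge3S$, which proves (7).

The run therefore has length at least $S_J\ge4^JR/2\ge\Gamma R\ge\kappa$. This contradicts (2). □

**Theorem 1 (Acceleration by a fixed pattern)** *There is an absolute constant $C$ with the following property. Let (A1) hold and let the merit functions be chosen by Algorithm 2. For every starting point and every $\varepsilon\in(0,1)$, the errors are nonincreasing and*

$$E^{(k)}\le\varepsilon E^{(0)}\qquad\text{whenever}\qquad k\ge C\,\kappa\,e^{-\frac23\sqrt{\log\kappa}}\,\lceil\log_2(1/\varepsilon)\rceil .$$

**Proof:** Monotonicity follows from Lemma 1(1). Since $R$ is a power of two, blocks $pR+1,\dots,pR+R-1$ repeat the pattern of blocks $1,\dots,R-1$. By Lemma 4, the error after $pR$ blocks is at most $2^{-p}E^{(0)}$.

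At most $b/2^i$ of the first $b$ indices are divisible by $2^i$. The number of steps in the first $b$ blocks is therefore at most

$$2b+\sum_{i\ge0}\frac b{2^i}\,\frac{2^i}{(i+1)^2}\le4b. \tag{9}$$

Taking $p=\lceil\log_2(1/\varepsilon)\rceil$ completes the proof. □

### 6.3 Properties of the penalty strategy

Let $\kappa\ge\kappa_0$, and fix one stage of a stalled pass of Algorithm 3. Its *auxiliary steps* are the $\ell^{10}$ steps that open it and its later steps of types (a)–(d). They satisfy $\alpha\le2/v$, so none of them increases $m_0$.

At an iterate of the stage, define

$$\tau=\sum\alpha,\qquad s=\frac{2\sum\alpha}{\sum\alpha^2},$$

where the sums run over the auxiliary steps taken so far. Let $K$ be the number of steps of type (e) so far in the stage. The opening steps and rule (d) ensure that

$$\tau\ge(\ell^{10}+K\ell^4)/t. \tag{10}$$

Since $y^2\le\exp(y^2-1)$, the auxiliary steps satisfy

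$$\prod(1-\alpha\lambda)^2\le\exp\bigl(-2\lambda\tau(1-\lambda/s)\bigr). \tag{11}$$

Thus they damp all eigenvalues below $s$.

The main task is to keep $v$ above the entries of the list. We shall prove by induction that

$$s\ge t/2,\qquad v\ge(1-2\ell^{-2})s \tag{12}$$

at every iterate from the opening of the stage to its end. Condition (12) implies $v\ge t/4\ge2\xi$. Rule (e) then takes $\mu=\xi$, and an auxiliary step has length at most $8/t$.

**Lemma 5 (A spectral gap)** *If (12) holds at all earlier iterates of the stage, then at the current iterate $s\ge t/2$ and*

$$\nu\bigl((\ell^{-8}\xi,\ (1-\ell^{-2})s]\bigr)\le\kappa^{-4}. \tag{13}$$

**Proof:** At the opening, $s\ge t$ and $\tau\ge1$. Each later auxiliary step has $\alpha s/2\le s/v\le1+3\ell^{-2}$. Hence

$$\frac s{\bar s}=\frac{\tau+\alpha(\alpha s/2)}{\tau+\alpha}\le1+\frac3{\ell^2}\,\frac\alpha{\tau+\alpha}\le\Bigl(\frac{\bar\tau}\tau\Bigr)^{3/\ell^2}.$$

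Multiplying these inequalities and using $\tau<\kappa$ gives $s\ge te^{-3/\ell}\ge t/2$.

Let $P(\lambda)$ be the product of $1-\alpha\lambda$ over all steps so far, starting with the opening steps. Let $P_e$ be the product over those of type (e). Since $m_0\le1$ before the opening steps, it suffices to prove $P(\lambda)^2\le\kappa^{-4}$ for each eigenvalue in the interval (13).

If $\lambda>w=t/8$, then $|P_e(\lambda)|\le\kappa^K$. By (10) and (11),

$$\log P(\lambda)^2\le-2w\tau\ell^{-2}+2K\ell\le-\tfrac14(\ell^8+K\ell^2)+2K\ell\le-4\ell .$$

Now let $\lambda\le w$. The product (11) is then at most $e^{-\lambda\tau}$.

If $\lambda>2\xi$, every unused entry of the list would contribute a factor of modulus at least $1$. Hence $|P_e(\lambda)|\le|T(\lambda)|^{\ell^{10}}\le2^{-\ell^{10}}$, which suffices.

If $\ell^{-8}\xi<\lambda\le2\xi$, every factor of $P_e$ has modulus at most $1$. There are two cases.

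- If $\xi\ge w/4$, then (10) gives $\lambda\tau\ge\ell^2/32$.
- If $\xi<w/4$, then $T$ has a zero in $[2\xi,18\xi]$, which has already been used $\ell^{10}$ times. Hence $|P_e(\lambda)|\le(1-\ell^{-8}/18)^{\ell^{10}}\le e^{-\ell^2/18}$.

In both cases $P(\lambda)^2\le\kappa^{-4}$. □

**Lemma 6 (Duration of a cycle)** *Suppose that (12) holds at all earlier iterates of the stage. Then the current cycle has so far taken $O(\ell^{12})$ auxiliary steps, of total length $O(\ell^7/t)$. The part of the pass before the first stage also has $O(\ell^{12})$ steps.*

**Proof:** A step of type (a) has $1\le\theta\le3/2$ and $\delta>m_0/2$, so $\bar m_0\le\frac58m_0$. By (2), the cycle contains $O(\ell)$ such steps, of total length $O(\ell/t)$. They divide it into $O(\ell)$ pieces.

Once rule (b) applies in a piece, Lemma 1(3) shows that it applies until the piece ends. While it continues without opening a stage, $v$ grows by a factor of at least $1.1$ every $\ell^{10}$ steps. Since $1/\kappa\le v\le1$, the cycle contains $O(\ell^{12})$ steps of type (b). Each has length at most $2/(\ell^5t)$. The counts for (a) and (b) do not use (12), so they also prove the last assertion.

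Consider next a step of type (c). Put $Y=\nu((t/4,1])$ and $Z=\int_{\lambda\le t/4}\lambda\,d\nu$. From (13), (2) and $u>\xi$,

$$Z\le\ell^{-8}\xi m_0+\kappa^{-4}\le m_1/8.$$

In particular $Y\ge m_1-Z\ge\kappa^{-3}$. The step reduces $m_0$ by $3\delta/4=\alpha m_1/2$, and the spectrum in $(0,t/4]$ loses at most $2\alpha Z$. Therefore

$$Y-\bar Y\ge\alpha m_1/4\ge\alpha tY/16 .$$

Since $Y\le1$, any run of consecutive steps of type (c) has length $O(\ell/t)$.

Rule (d) no longer applies once the cycle has length $\ell^4/t$. After that, the steps of type (c) within each piece are consecutive. Types (c) and (d) thus have total length $O((\ell^4+\ell^2)/t)$. Each such step has $\alpha\ge1/(\ell^5t)$, so there are $O(\ell^9)$ of them. Adding the contributions proves the lemma. □

**Lemma 7 (The listed roots remain available)** *Condition (12) holds at every iterate of the stage.*

**Proof:** During the opening steps $v$ is nondecreasing, so $v\ge s\ge t$ at the opening. Assume (12) up to the current iterate. Lemma 5 gives $\bar s\ge t/2$, and gives (13) up to and including the next iterate.

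A step of type (e) leaves $s$ unchanged. A step of type (b) or (d) puts $\bar s$ between $s$ and $v$. In all three cases $\bar v\ge v$ by Lemma 1(3), so (12) persists. It remains to treat types (a) and (c).

*The low eigenvalues carry enough mass.* Put $B=\nu((0,\ell^{-8}\xi])$. We first show that

$$B\ge\frac{\xi}{12\ell^5t}\,m_0 . \tag{14}$$

At the opening, $u\le0.55t$. By Markov's inequality, the mass above $(1-\ell^{-2})t$ is at most $0.6m_0$. Then (13) gives $B\ge m_0/3$.

Every later cycle follows a step of type (e). Mark quantities just before that step with a prime. We have $\xi\le\xi'$, $u'\le\xi'\le t/8$ and $v'\le\ell^5t$. The mass above $t/4$ is at most $m_0'/2$, so (13) gives $B'\ge m_0'/2-\kappa^{-4}$. The step multiplies this mass by at least $(1-\ell^{-8})^2$. Applying (13) again, and using Lemma 1(2), we find that at the start of the cycle

$$B\ge m_0'/3,\qquad m_0\le m_0'\Bigl(1+\frac{u'v'}{\xi'^2}\Bigr)\le\frac{2\ell^5t}{\xi}\,m_0' .$$

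Thus every cycle starts with $B/m_0\ge\xi/(6\ell^5t)$. An auxiliary step does not increase $m_0$, and it multiplies $B$ by at least $1-2\alpha\ell^{-8}\xi$. By Lemma 6, the product of these factors is at least $1-O(1/\ell)\ge1/2$. This proves (14).

*The step cannot make $u$ too small.* If $\mu=2v/3$, then $u>\xi$, and Lemma 1(2) gives $\bar u\ge u/4\ge\xi/4$. Otherwise $\mu=u\ge2v/3\ge t/6$, and Lemma 1(4) with (14) gives

$$\bar u\ge\frac B{m_0}\,\frac{(u-\ell^{-8}\xi)^2}u\ge\frac B{m_0}\,\frac u4\ge\frac{\xi}{288\ell^5}.$$

In either case, (13) and (2) yield

$$\int_{\lambda\le(1-\ell^{-2})\bar s}\lambda\,d\bar\nu\le\ell^{-8}\xi\bar m_0+\kappa^{-4}\le(288\ell^{-3}+2\kappa^{-2})\bar m_1\le\ell^{-2}\bar m_1 .$$

Since $\bar v$ is the mean of $\lambda\,d\bar\nu/\bar m_1$, we conclude that $\bar v\ge(1-\ell^{-2})^2\bar s\ge(1-2\ell^{-2})\bar s$. □

**Theorem 2 (A nearly optimal rate)** *Let (A1) hold with known bounds $\lambda_\pm$ and $\kappa\ge\kappa_0$. Let the merit functions be chosen by Algorithm 3. For every starting point, the errors are nonincreasing and the penalty parameters lie in $[0,2\kappa]$. For every $\varepsilon\in(0,1)$,*

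$$E^{(k)}\le\varepsilon E^{(0)}\qquad\text{whenever}\qquad k\ge\lceil\ell^{23}\sqrt\kappa\rceil\,\lceil\log_2(1/\varepsilon)\rceil .$$

**Proof:** The first two assertions are Lemma 1(1) and (4). It suffices to show that no complete pass is stalled. By (2), a stalled pass cannot end early, so it would have $\lceil\ell^{23}\sqrt\kappa\rceil$ steps.

A stage with parameter $t$ has at most $\ell^{10}N=O(\ell^{10}\sqrt{\kappa t})$ cycles. By Lemmas 6 and 7, it has $O(\ell^{22}\sqrt{\kappa t})$ steps. The parameter $t$ grows by a factor of at least $\ell^5$ from one stage to the next and never exceeds $1$. Including the steps before the first stage, the pass therefore has $O(\ell^{22}\sqrt\kappa)$ steps. For $\kappa\ge\kappa_0$ this is a contradiction. □

**Remark 6.1** *The condition $\kappa\ge\kappa_0$ can always be met by decreasing $\lambda_-$. In sufficiently high dimension, every method whose steps lie in the span of its past gradients needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations on some such quadratic [9]. The exponent $1/2$ in Theorem 2 is therefore optimal.*

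**Remark 6.2** *Every stepsize of Algorithm 3 lies between the minimal gradient step $1/v$ and the Cauchy step $1/u$. Theorem 2 shows that this interval contains a nearly optimal strategy, although each endpoint on its own needs order $\kappa$ iterations.*

## 7 Local convergence

At a minimizer whose Hessian has condition number $\kappa$, the worst asymptotic factor of the Cauchy method is $((\kappa-1)/(\kappa+1))^2=1-\Theta(1/\kappa)$; see [1] and Proposition 1. Algorithm 2 needs no spectral information, and its gain carries over to nonquadratic functions.

**Theorem 3** *Let (A2) hold, and use Algorithm 2 with the line searches of Section 5. Then $f(x^{(k)})$ is nonincreasing, and $\nabla f(x^{(k)})\to0$ along the iterations that use $\Phi_1$.*

*Suppose in addition that the iterates have a limit point $x^*$ at which $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite, with condition number $\kappa$. Then $x^{(k)}\to x^*$, and for an absolute constant $c>0$,*

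$$\limsup_{k\to\infty}\bigl(f(x^{(k)})-f(x^*)\bigr)^{1/k}\le\exp\Bigl(-\frac{c\,e^{\frac23\sqrt{\log\kappa}}}{\kappa}\Bigr).$$

**Proof:** The function $f$ decreases along every search segment, so these segments stay in the initial level set. Let $L>0$ bound $\|\nabla^2f\|$ on that set. A $\Phi_1$ step has length at least $1/L$ and reduces $f$ by at least $\|\nabla f\|^2/(2L)$. Summing these reductions proves the first assertion.

Choose a closed ball $U\subset\Omega$ about $x^*$ on which the Hessian is positive definite. Some iterate in $U$ has a value below the minimum of $f$ on the boundary of $U$. No later search segment can leave $U$. Since $f(x^{(k)})$ decreases to $f(x^*)$, we obtain $x^{(k)}\to x^*$.

Take $R$ from Lemma 4. We claim that, from every point sufficiently near $x^*$, blocks $1,\dots,R-1$ multiply $f-f(x^*)$ by at most $2/3$. Otherwise there are runs that start at points $z_p\to x^*$, with $z_p\ne x^*$, and have a larger ratio. Put $r_p=\|z_p-x^*\|$ and

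$$f_p(y)=\frac{f(x^*+r_py)-f(x^*)}{r_p^2}.$$

On compact sets, $f_p$ converges with its first two derivatives to $f_\infty(y)=\frac12\langle y,\nabla^2f(x^*)y\rangle$. The rescaling leaves the stepsizes unchanged. The rescaled iterates are bounded, and they are bounded away from $0$ because the ratios exceed $2/3$. The values $\hat\alpha$ are bounded by strong convexity on $U$.

Pass to a subsequence along which these finitely many iterates, stepsizes and values $\hat\alpha$ all converge. Each limit of $\hat\alpha$ is the unique stationary point of $f_\infty$ along the corresponding search line. By uniform convergence, each limiting $\Phi_3$ step minimizes $\|\nabla f_\infty\|$ on the limiting segment, and so is the minimal gradient step. The limit is therefore a run of blocks $1,\dots,R-1$ on $f_\infty$ with error ratio at least $2/3$. This contradicts Lemma 4 and proves the claim.

Every sufficiently late group of blocks $pR+1,\dots,pR+R$ thus multiplies the error by at most $2/3$. By (9), the upper limit in the theorem is at most $(2/3)^{1/(4R)}$. The result follows from $R=O(\kappa/\Gamma)$. □

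## 8 Conclusions

Switching merit functions can change the worst-case order of complexity of a line search method without changing its search direction. On strictly convex quadratics, the two classical exact line searches each need order $\kappa$ iterations, as does their alternation. A fixed pattern of the same two searches is faster by a factor of order at least $e^{\frac23\sqrt{\log\kappa}}$. With known spectral bounds, an adaptive penalty parameter attains the optimal exponent $1/2$.

We have not determined whether switching between $\Phi_1$ and $\Phi_3$ alone can attain $O(\kappa^{1-c})$ for some $c>0$. For nonquadratic functions, we have proved the gain only for the asymptotic rate. The corresponding question for the primal-dual directions of [13] is not settled here.
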